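# How Direct Can the Direct Optimization of IR Measures Be?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ranking functions in information retrieval (IR) are judged by measures such as NDCG and MAP, which are step functions of the model parameters. Direct methods, such as SoftRank, maximize a smooth objective that stays close to the measure.

He and Liu proved that, under a margin condition on the scores, SoftRank becomes arbitrarily direct as its smoothing parameter vanishes. They also remarked that very little smoothing makes the optimization unreliable. This raises two questions: a) is the conflict peculiar to SoftRank, or does it constrain every objective? b) how much directness can be had before it appears?

In this report we answer both for linear rankers with $d$ features and $m$ training queries. We allow any bounded measure and any labels, with lists of fixed length and sub-Gaussian features that carry Gaussian noise. Let $\varepsilon$ be the largest loss of training measure that improving the objective can cause, and let $\gamma$ be the largest slope of the test measure at a local maximum of the objective. Over a polynomial range of $\gamma$, the best trade-off among all continuous objectives is $\varepsilon\gamma\asymp(d/m)\ln(m/d)$. The lower bound holds even for objectives designed after seeing the data, and SoftRank attains it with no margin condition. We also locate the spurious local maxima of SoftRank with the exact constant.

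## I. Introduction

A learning to rank algorithm is evaluated by an IR measure but trained on a surrogate objective. Direct methods try to close this gap. SoftRank [2] and the methods of [4, 5] smooth the measure, while SVM-MAP [3] bounds its loss by a convex function. He and Liu [1] asked how direct such methods are. They showed that SoftNDCG tends to NDCG as the smoothing vanishes, at any ranker whose scores are separated by a margin. Their last footnote warns that this limit cannot be used in practice, because the optimization ceases to be robust. Chapelle and Wu [5] studied the choice of the smoothing factor and proposed annealing it. These works leave open whether a better designed surrogate could be both direct and robust. A margin condition cannot decide this, since an optimizer passes through a tie whenever it changes a ranking.

We show that no design avoids the conflict, and we determine its size. Near every ranker, the training measure itself has a peak surrounded by a valley of depth at least of order $(d/m)\ln(m/d)$. Any objective that follows the measure more closely than this inherits the peak. SoftRank, suitably tuned, matches the resulting bound up to a constant factor. We then find exactly where its spurious local maxima lie. We also show that, when the smoothing is smaller by a polylogarithmic factor, gradient flow freezes at its starting point (for pairs, or for $m\ge d^3$). Lists of two documents give the same results for the zero-one loss of halfspaces.

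The closest earlier work is on empirical risk landscapes. Mei, Bai and Montanari [6] prove uniform convergence of gradients for a fixed smooth loss. Our upper bound follows their scheme while tracking the bandwidth, as Horowitz [7] did for a smoothed step loss in fixed dimension. Zhang, Liang and Charikar [8] and Jin et al. [9] escape spurious optima using the uniform distance between the empirical and population risks. That distance is of order $\sqrt{d/m}$ here, and we find that the barriers are only about its square. Kac–Rice methods [10, 11, 12] study the expected number of critical points or local minima of a given smooth loss. Such counts can exclude spurious optima but, as noted in [11], do not show that they typically exist. To our knowledge, no earlier result gives a matching lower bound over all surrogates.

Our existence proofs plant a peak and then transfer it to the true distribution, an idea from random constraint satisfaction [13]. The transfer uses a martingale and overlap argument like those for directed polymers [14]. The logarithm has the same origin as in the Erdős–Rényi law [15]. Our constants depend on the list length, and we do not treat nonlinear rankers.

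Section II describes the framework and section III recalls SoftRank. Section IV defines directness and robustness and states the trade-off. Section V proves the lower bound, and section VI analyzes SoftRank.

## II. General Framework

A query $q$ consists of feature vectors $x_1,\dots,x_n\in\mathbb R^d$, with $d\ge2$, and relevance judgments $y$. An IR measure assigns a value in $[0,1]$ to each $y$ and each ordering of the documents. A ranker is a unit vector $w$. It sorts by the scores $w\cdot x_j$, breaks ties by index, and obtains the value $M(w,q)$. Given independent training queries $q^{(1)},\dots,q^{(m)}$ with law $P$, the test and training measures are
$$J(w)=\mathbb E\,M(w,q),\qquad \hat J(w)=\frac1m\sum_{k=1}^mM(w,q^{(k)}).$$

**Assumption.** We have $x_j=x_j^\circ+g_j$, where the $g_j$ are independent standard Gaussian vectors, independent of $(x^\circ,y)$. The law of $(x^\circ,y)$ is arbitrary, subject to $\mathbb E\exp((u\cdot x_j^\circ)^2/B^2)\le2$ for all $j$ and all unit $u$. The values of the best and worst orderings of a query differ by at least $\kappa>0$ in expectation.

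Any fixed positive noise level reduces to this case by rescaling. We write
$$\rho=d/m,\qquad L=\ln(m/d),\qquad \ell=2d\sqrt L,\qquad \xi_{ij}=x_i-x_j .$$
Positive constants $c,C$ depend only on $n,B,\kappa$ and on parameters declared fixed, and may change from line to line. We always assume that $m/d$ exceeds such a constant. The symbol $o(1)$ refers to $m/d\to\infty$, uniformly in $d$ and $P$. "With high probability" means with probability at least $1-e^{-d\sqrt L}$. The gradient on the sphere is denoted by $\nabla$.

Given $(x^\circ,y)$, the scores are independent Gaussians of variance one, and they are independent of the components of the features orthogonal to $w$. So $J(w)$ is the expectation of a Gaussian convolution of a bounded function, evaluated at $(w\cdot x_j^\circ)_j$. Hence $\nabla J$ is $C$-Lipschitz, and $\|\nabla J\|\le\Gamma$ for a constant $\Gamma\ge1$.

Let $S(w,\delta)$ be the event that $|w\cdot\xi_{ij}|\le\delta$ for some $i\ne j$. For rankers with $w\cdot v\ge0$,
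$$P(S(w,\delta))\le C\delta,\qquad P(S(w,\delta)\cap S(v,\delta))\le \frac{C\delta^2}{\|w-v\|},\qquad P(M(w)\ne M(v))\le C\|w-v\|.\tag{1}$$
The second bound holds because $w\cdot\xi_{ij}$ and $v\cdot\xi_{i'j'}$ have conditional correlation at most $w\cdot v$ in absolute value. For the third, write $v\propto w+\tau u$ with a unit $u\perp w$. A pair can change order only if $|w\cdot\xi_{ij}|\le\tau|u\cdot\xi_{ij}|$.

We use two standard tools [16].

- *Bernstein's inequality.* If $\mathbb E|Y|^k\le k!\,vb^{k-2}$ for all $k\ge2$, then the mean of $m$ copies of $Y$ deviates from $\mathbb EY$ by more than $C(\sqrt{vx/m}+bx/m)$ with probability at most $2e^{-x}$.
- *Volume bounds.* For $\delta,R\le1$, a $\delta$-separated subset of the sphere has at most $(C/\delta)^{d-1}$ points. A maximal such subset of a cap of radius $R$ has at least $(R/2\delta)^{d-1}$ points.

## III. The Formulation of SoftRank

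Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. SoftRank lets document $i$ beat document $j$ with probability $\pi_{ij}=\Phi(w\cdot\xi_{ij}/\sigma)$, where $\sigma=\sqrt2\sigma_s$ in the notation of [1]. Only $\sigma/\|w\|$ matters, which is why we fix $\|w\|=1$.

The rank distribution of a document is the law of its number of losses when these contests are independent. SoftNDCG is therefore the expectation of a function of a random tournament. This function lies in $[0,n]$ and equals NDCG on transitive tournaments. For a general measure, take any such extension to tournaments. Denote its expectation by $M_\sigma(w,q)$, and the training average of $M_\sigma$ by $\hat J_\sigma(w)$.

Since $M_\sigma$ is multilinear in $(\pi_{ij})_{i<j}$ with bounded coefficients,
$$|M_\sigma-M|\le C\sum_{i<j}\Phi(-|w\cdot\xi_{ij}|/\sigma),\qquad\text{so}\qquad\mathbb E(M_\sigma-M)^2\le C\sigma.\tag{2}$$
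Its directional derivatives in $\mathbb R^d$ satisfy
$$|\partial_u^kM_\sigma|\le C\sigma^{-k}\sum_{i<j}e^{-(w\cdot\xi_{ij})^2/4\sigma^2}|u\cdot\xi_{ij}|^k,\qquad k=1,2.\tag{3}$$

## IV. Metrics of Directness and Robustness

An *objective* is any continuous function $F$ on the sphere. It may depend arbitrarily on the training set and on $P$. We call $F$ *$\varepsilon$-direct* if, for all rankers $v,w$,
$$F(v)\ge F(w)\quad\Longrightarrow\quad\hat J(v)\ge\hat J(w)-\varepsilon .$$
This holds if $F$, or a strictly increasing function of $F$, is uniformly within $\varepsilon/2$ of $\hat J$. The metric of [1] compares the two functions at their global maximizers. We compare them everywhere, since those maximizers are unknown and an optimizer need not reach them.

We call $F$ *$\gamma$-robust* if $\|\nabla J(w)\|\le\gamma$ at every local maximum $w$ of $F$. Thus a robust objective does not stop where the test measure is still rising steeply. Let $\varepsilon^\star(\gamma)$ be the infimum of those $\varepsilon$ for which some objective is both $\varepsilon$-direct and $\gamma$-robust.

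**Theorem 1.** *Let $\rho^{1/4}\le\gamma\le\frac12\max_w\|\nabla J(w)\|$. With high probability,*
$$c\,\frac{d\ln(m/d)}{m\gamma}\le\varepsilon^\star(\gamma)\le C\,\frac{d\ln(m/d)}{m\gamma}.$$
*The upper bound is attained by SoftRank with $\sigma=C\rho L/\gamma^2$.*

We prove the two halves as **Theorem 2** and **Theorem 3**, and combine them in section VI.

## V. Can a Very Direct Objective Be Robust?

A *trap* of $F$ is a spherical cap such that $F$ is strictly larger at the center than at every boundary point. A trap contains a local maximum, and no ascending path from its center can leave it.

**Theorem 2.** *Let $w_0$ be a ranker and let $\max(\|\nabla J(w_0)\|,\rho^{1/4})\le\gamma\le\Gamma$. With probability at least $1-4e^{-\ell}$, every $(c\rho L/\gamma)$-direct objective has a trap within distance $\gamma\rho^{1/25}$ of $w_0$.*

The proof needs three lemmas. The first lets us pass from a net to the whole sphere. Let $\hat S(w,\delta)$ be the fraction of training queries in $S(w,\delta)$.

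**Lemma 1.** *For any given $\delta\ge0$, the following hold with probability at least $1-Ce^{-dL}$.*

*(a) For every unit $u$, every $d\le k\le m$ and every set of at most $k$ training queries, the sum of $(u\cdot\xi_{ij})^2$ over their pairs is at most $Ck\ln(em/k)$.*

*(b) $\hat S(w,\delta)\le C(\delta+\rho L)$ for all $w$.*

*(c) $|\hat J(v)-\hat J(w)|\le\rho+\hat S(w,C\sqrt L\|v-w\|)$ for all $v,w$.*

*Proof:* For a fixed $u$ and a fixed set of $k$ queries, the sum $Y$ satisfies $\mathbb Ee^{Y/C}\le2^k$. Take a union bound over the at most $(em/k)^k$ sets and over a $1/4$-net of at most $9^d$ directions. For large $C$, the failure probability at size $k$ is at most $(em/k)^{-2k}\le e^{-dL-k}$. This gives (a).

By (1) and Bernstein's inequality, $\hat S(w',\delta+\rho)\le C(\delta+\rho L)$ for all $w'$ in a $\rho^2$-net. If $\|w-w'\|\le\rho^2$, then (a) with $k=m$ shows that at most a fraction $C\rho^2$ of the queries have some $|(w-w')\cdot\xi_{ij}|>\rho$. This gives (b).

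By (a) with $k=d$, fewer than $d$ queries have some $|(v-w)\cdot\xi_{ij}|>C\sqrt L\|v-w\|$. This gives (c). ■

The second lemma describes the measure near a ranker $w$ in terms of ties. For an ordered pair $(i,j)$, let $\bar s$ be the score vector with its $i$-th and $j$-th entries replaced by their average. Let $\Delta_{ij}$ be the value of the ordering given by $\bar s$ with $i$ before $j$, minus its value with $j$ before $i$. Let $\zeta_{ij}$ be the projection of $\xi_{ij}$ on $w^\perp$, and let $p_{ij}$ be the density of $w\cdot\xi_{ij}$ given $(x^\circ,y)$. The *tie measure* $\nu_w$ is defined by
$$\int h(\Delta,\zeta)\,d\nu_w=\sum_{i\ne j}\mathbb E\big[p_{ij}(0)\,h(\Delta_{ij},\zeta_{ij});\ \Delta_{ij}>0\big].$$

Given a small scale $r$, call a pair *close* if $|w\cdot\xi_{ij}|\le r^{0.9}$. A query is *crowded* if two unordered pairs are close. It is *marked* if exactly one is close and that pair can be ordered so that $\Delta_{ij}>0$. Its *mark* is then $(t,\Delta,\zeta)=(w\cdot\xi_{ij}/r,\Delta_{ij},\zeta_{ij})$. A *weight* $\psi$ is a nonnegative function of the mark, set to $1$ on unmarked queries. We write
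$$\langle h\rangle=\iint h(t,\Delta,\zeta)\,dt\,d\nu_w,\qquad w_z=\frac{w+rz}{\|w+rz\|}\quad(z\perp w),\qquad H(t)=\mathbf 1[t>0].$$
The map $z\mapsto w_z$ is $r$-Lipschitz.

**Lemma 2.** *Fix $A\ge1$. Let $u,z,\theta\perp w$ with $\|u\|=1$, $\|z\|\le1$ and $\|\theta\|\le A$. Only the error terms below depend on $A$.*

*(a) $\int e^{(u\cdot\zeta)^2/C}d\nu_w\le C$ and $\nu_w\{\Delta\ge c,\ u\cdot\zeta\le-1\}\ge c$.*

*(b) If $|h|\le Ae^{A|u\cdot\zeta|-|t|}$, then $\mathbb E[h;\ \mathrm{marked}]=r\langle h\rangle+O(r^{1.8})$.*

*(c) For every weight $\psi\le A$,*
$$\mathbb E[\psi\,(M(w_z)-M(w))]=r\langle\psi\Delta\,(H(t+z\cdot\zeta)-H(t))\rangle+O(r^{1.8}),$$
$$\mathbb E[\psi\,(M_r(w_z)-M(w))]=r\langle\psi\Delta\,(\Phi(t+z\cdot\zeta)-H(t))\rangle+O(r^{1.8}).$$

*(d) $\nabla J(w)=\int\Delta\zeta\,d\nu_w$. Moreover, $Y=r\,\theta\cdot\nabla M_r(w,q)$ satisfies*
$$\mathbb EY=r\,\theta\cdot\nabla J(w)+O(r^{1.8}),\qquad\mathbb E(1-e^{-Y})=r\langle1-e^{-\Delta\varphi(t)\theta\cdot\zeta}\rangle+O(r^{1.8}).$$

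*Proof:* Given $(x^\circ,y)$, the variables $w\cdot\xi_{ij}$, $\bar s$ and $\zeta_{ij}$ are independent. Given also $w\cdot\xi_{ij}$, the score difference of any other unordered pair is Gaussian with variance at least $3/2$. In particular, a query is crowded with conditional probability at most $Cr^{1.8}$.

(a) The first bound follows from $p_{ij}\le1$ and the Assumption. For the second, with probability at least $\kappa/2$ the best and worst orderings differ by at least $\kappa/2$. Some adjacent swap in some ordering then gains at least $\kappa/n^2$. With probability at least $\kappa/4$, in addition, all $|w\cdot x_j^\circ|$ and $|u\cdot x_j^\circ|$ are at most $C$. On that event, the pair in this swap has $p_{ij}(0)\ge c$. With conditional probability at least $c$, the vector $\bar s$ induces the required ordering and $u\cdot\zeta_{ij}\le-1$.

(b) Without the restrictions on closeness, the pair $(i,j)$ contributes
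$$r\,\mathbb E\Big[\int h(t,\Delta_{ij},\zeta_{ij})\,p_{ij}(rt)\,dt;\ \Delta_{ij}>0\Big].$$
Replacing $p_{ij}(rt)$ by $p_{ij}(0)$ costs $O(r^2)$, and so does imposing $|t|\le r^{-0.1}$. Excluding a second close pair costs $O(r^{1.9})$.

(c) Discard the crowded queries and those with some $|z\cdot\xi_{ij}|>r^{-0.1}/2$. They have probability $O(r^{1.8})$. In the other queries, each pair that is not close keeps its order at $w_z$, and its contest is decided accordingly except with probability $O(r^2)$. A close pair is adjacent in the ranking, so both outcomes of its contest give transitive tournaments.

On marked queries, the two differences are therefore $\Delta(H(t+z\cdot\zeta)-H(t))$ and $\Delta(\Phi(t+z\cdot\zeta)-H(t))+O(r^2)$. The normalization of $w_z$ is absorbed in the error because $x\varphi(x)$ is bounded. On unmarked queries the differences are $0$ and $O(r^2)$. Both main terms are at most $2e^{|z\cdot\zeta|-|t|}$ in absolute value, so (b) applies.

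(d) Take $\psi=1$ and $r\to0$ in (c) to obtain the formula for $\nabla J$. The same description of the contests gives
$$|Y-\Delta\varphi(t)\,\theta\cdot\zeta\,\mathbf 1_{\rm marked}|\le C(r^2+\mathbf 1_{\rm crowded})\sum_{i<j}|\theta\cdot\xi_{ij}|.$$
Both terms on the left are bounded by $C\sum|\theta\cdot\xi_{ij}|$. This sum is sub-Gaussian and conditionally independent of crowding. The two formulas now follow from (b). ■

The third lemma shows that a structure which can be planted cheaply in many nearly uncorrelated places is already present without planting.

**Lemma 3.** *Fix $A\ge1$, $\beta\in(0,1]$ and $\eta\in(0,\frac12)$. Let $f_1,\dots,f_N\ge1/A$ be probability densities with respect to $P$, where $\ln N\ge dL/A$. Suppose that for all $a\ne b$,*
$$m\ln\mathbb Ef_a^{1+\beta}\le\beta(1-2\eta)\ln N,\qquad m\,\mathbb E(f_a-1)^2\le AdL,\qquad m\,\mathbb E(f_a-1)(f_b-1)\le d.$$
*If an event $\mathcal E$ has probability at most $e^{-3\ell}$ under every $(f_aP)^m$, then $P^m(\mathcal E)\le3e^{-\ell}$.*

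*Proof:* Let $Z_{a,k}=\prod_{i\le k}f_a(q^{(i)})$ and $W_k=N^{-1}\sum_aZ_{a,k}$. Let $\mathcal B$ be the event that some $Z_{a,k}$ with $k\le m$ exceeds $N^{1-\beta\eta/2}$. Doob's inequality for $Z_{a,k}^{1+\beta}$ gives
$$P^m(\mathcal B)\le N^{1+\beta(1-2\eta)-(1+\beta)(1-\beta\eta/2)}\le N^{-\beta\eta}\le e^{-\ell}.$$

Let $\tau$ be the first time at which this threshold is exceeded or $W_k<e^{-2\ell}$. For $k<\tau$, the numbers $\mu_a=Z_{a,k}/(NW_k)$ sum to one and are at most $e^{2\ell}N^{-\beta\eta/2}$. We have $W_{k+1}/W_k=\bar f(q^{(k+1)})$, where $\bar f=\sum_a\mu_af_a$. Given the first $k$ queries,
$$\mathbb E\frac1{\bar f}=1+\mathbb E\frac{(\bar f-1)^2}{\bar f}\le1+\frac Am\Big(d+AdL\max_a\mu_a\Big)\le1+\frac\ell m .$$
Hence $\mathbb E[1/W_{\tau\wedge m}]\le e^\ell$. By Markov's inequality, $W_m<e^{-2\ell}$ occurs outside $\mathcal B$ with probability at most $e^{-\ell}$. Finally,
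$$P^m(\mathcal E,\ W_m\ge e^{-2\ell})\le e^{2\ell}\,\mathbb E[W_m\mathbf 1_{\mathcal E}]\le e^{-\ell}.\qquad■$$

We can now prove **Theorem 2**.

*Proof:* Put $r=b\rho L/\gamma^2$, where $b\le1$ is a small constant chosen below, and put $R=r\rho^{-1/5}$. Since $\gamma\ge\rho^{1/4}$, we have $R\le\gamma L\rho^{1/20}$ and $r^{0.8}=o(\gamma)$. As *candidates*, take a maximal $r\rho^{-1/10}$-separated subset of the cap of radius $R$ around $w_0$. Their number satisfies $\ln N\ge dL/25$, and $\|\nabla J\|\le2\gamma$ at each of them.

1) *Planting a peak.* For a candidate $w$, let $\psi=1+\lambda\mathbf 1[0<t<1]$ and $f_w=\psi/\mathbb E\psi$. This slightly favors queries in which $w$ orders a pair correctly by a narrow margin. Such a pair can be lost by moving, but cannot be gained. For every unit $z\perp w$, **Lemma 2**(a) and (d) give
$$\langle\psi\Delta(H(t+z\cdot\zeta)-H(t))\rangle=z\cdot\nabla J(w)-\lambda\int_0^1\!\!\int\Delta\mathbf 1[t+z\cdot\zeta\le0]\,d\nu_w\,dt\le2\gamma-c\lambda.$$
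Choose $\lambda=C\gamma$ so that this is at most $-4\gamma$. We have $1\le\mathbb E\psi\le1+Cr$, and so $\frac12\le f_w\le C$. By **Lemma 2**(c),
$$\mathbb E[f_w\,(M(w_z)-M(w))]\le-3\gamma r\qquad\text{for all unit }z\perp w.\tag{4}$$

2) *The peak survives sampling.* Draw the training set from $f_wP$. Let $K=\lceil\log_2(L/\gamma)\rceil$ and $\mathcal N_0=\{0\}$. For $1\le k\le K$, let $\mathcal N_k$ be a $2^{-k}$-net of the unit sphere of $w^\perp$, with at most $e^{Cdk}$ points. Link each $z\in\mathcal N_k$ to a nearest $z'\in\mathcal N_{k-1}$. By (1), the difference $M(w_z)-M(w_{z'})$ has second moment at most $Cr2^{-k}$.

Apply Bernstein's inequality to each link with $x=4\ell+Cdk$, and sum along the chains. For every $z\in\mathcal N_K$, the difference $\hat J(w_z)-\hat J(w)$ is then within
$$C\sqrt{\frac{r\ell}m}+\frac{CK^2\ell}m\le C\gamma r\left(\frac1{\sqrt b\,L^{1/4}}+\frac{\gamma K^2}{b\sqrt L}\right)=o(\gamma r)$$
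of its mean. Here we used $\gamma K^2\le C\ln^2L$. Let $\delta=C\sqrt L\,r2^{-K}$, with the constant of **Lemma 1**(c). The same inequality gives $\hat S(w_z,\delta)\le C\delta+CK\ell/m=o(\gamma r)$ for all $z\in\mathcal N_K$.

Call $w$ *good* if
$$\hat J(w_z)-\hat J(w)+\hat S(w_z,\delta)\le-2\gamma r\qquad\text{for all }z\in\mathcal N_K.$$
By (4) and a union bound, $w$ is good with probability at least $1-e^{-3\ell}$ under $(f_wP)^m$.

3) *Removing the planting.* By (1), for distinct candidates $w,v$,
$$m\,\mathbb E(f_w-1)^2\le Cm\gamma^2r=Cb\,dL,\qquad m\,\mathbb E(f_w-1)(f_v-1)\le Cm\gamma^2r\rho^{1/10}\le d.$$
Choose $b$ so that $Cb\le1/50$. **Lemma 3** applies with $\beta=1$ and $\eta=1/4$ to the event that no candidate is good. So under $P^m$, some candidate $w$ is good with probability at least $1-3e^{-\ell}$.

For this $w$, **Lemma 1**(c) gives
$$\hat J(w_z)\le\hat J(w)-2\gamma r+\rho\le\hat J(w)-\gamma r$$
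for every unit $z\perp w$. If $F$ is $\varepsilon$-direct with $\varepsilon<\gamma r=b\rho L/\gamma$, then $F(w_z)<F(w)$ for all these $z$. Thus $\{w_z:\|z\|\le1\}$ is a trap of $F$. It lies within $R+r\le\gamma\rho^{1/25}$ of $w_0$. ■

Now take $\gamma=\Gamma$ and a union bound over a net of mesh $Ce^{-\sqrt L/2}$. With high probability, **every $c\rho L$-direct objective has a trap within $o(1)$ of every ranker**. This happens even when the test measure is very simple. For example, take two documents with $x_1^\circ=w^\star$ and $x_2^\circ=0$, and give value $1$ or $0$ according to whether document 1 is ranked first. Then $J(w)=\Phi(w\cdot w^\star/\sqrt2)$ has a single local maximum.

## VI. Analysis of SoftRank

We first show that SoftRank reaches the limit set by **Theorem 2**.

**Theorem 3.** *Let $\rho L\le\sigma\le\rho^{2/5}$. With probability at least $1-Ce^{-dL}$,*
$$\sup_w|\hat J_\sigma(w)-\hat J(w)|\le C\sqrt{\sigma\rho L},\qquad\sup_w\|\nabla\hat J_\sigma(w)-\nabla J(w)\|\le C\sqrt{\rho L/\sigma}.$$

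*Proof:* Fix $w$ and use **Lemma 2** with $r=\sigma$. Since $\Phi-H$ is odd, part (c) with $\psi=1$ and $z=0$ gives $\mathbb E(M_\sigma-M)=O(\sigma^{1.8})$. The second moment is at most $C\sigma$ by (2).

For a unit $u\perp w$, part (d) gives $\mathbb E\,u\cdot\nabla M_\sigma=u\cdot\nabla J+O(\sigma^{0.8})$. By (3) and conditional independence, $\mathbb E|u\cdot\nabla M_\sigma|^k\le C^kk!\,\sigma^{1-k}$.

Both biases are within the claimed bounds, because $\sigma^{1.3}\le\sqrt{\rho L}$. Apply Bernstein's inequality with $x=CdL$, with $w$ in a $\rho^4$-net and $u$ in a $1/2$-net of the unit sphere of $w^\perp$. This proves both claims on the net of rankers.

By (3) and **Lemma 1**(a), the first two derivatives of $\hat J_\sigma$ are at most $C/\sigma^2$ everywhere. Moving to the nearest net point therefore changes $\hat J_\sigma$, $\nabla\hat J_\sigma$ and $\nabla J$ by $O(\rho^2)$. By **Lemma 1**(b) and (c), it changes $\hat J$ by at most $C\rho L\le C\sqrt{\sigma\rho L}$. ■

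We can now prove **Theorem 1**.

*Proof:* The slope $\|\nabla J\|$ is continuous and vanishes at the maximizer of $J$, so it equals $2\gamma$ at some $w_0$. By **Theorem 2**, every $(c\rho L/\gamma)$-direct objective has a local maximum at which the slope is at least $2\gamma-C\gamma\rho^{1/25}>\gamma$. This is the lower bound.

For the upper bound, take $\sigma=C\rho L/\gamma^2$ with $C$ large. This lies in the range of **Theorem 3**. Every critical point of $\hat J_\sigma$ then has $\|\nabla J\|\le\gamma$, and $\hat J_\sigma$ is $(C\rho L/\gamma)$-direct. ■

With this $\sigma$, each step of projected gradient ascent with step size $c\sigma^2$ gains at least $c\sigma^2\|\nabla\hat J_\sigma\|^2$. From any start, it therefore reaches a ranker with $\|\nabla J\|\le2\gamma$ in $O(\sigma^{-2}\gamma^{-2})$ steps.

At the critical scale $\sigma\asymp\rho L$, we can say exactly where SoftRank has local maxima. Define
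$$\Lambda_w(\theta)=\iint\big(1-e^{-\Delta\varphi(t)\theta\cdot\zeta}\big)\,dt\,d\nu_w,\qquad I(w)=\max_{\theta\perp w}\Lambda_w(\theta).$$

**Theorem 4.** *Fix $\alpha>0$ and $\eta\in(0,1)$, and let $\sigma=\alpha(d-1)L/m$. With high probability:*

*(a) $\hat J_\sigma$ has no critical point $w$ with $\alpha I(w)\ge1+\eta$;*

*(b) $\hat J_\sigma$ has a trap within distance $\eta$ of every ranker $w_0$ with $\alpha I(w_0)\le1-\eta$.*

We first record the properties of $I$ that the proof uses.

**Lemma 4.** *The maximum defining $I(w)$ is attained at some $\theta$ with $\|\theta\|\le C$. The function $I$ is $C$-Lipschitz, and $c\|\nabla J\|^2\le I\le C\|\nabla J\|^2$.*

*Proof:* Let $\chi(a)=\int(1-e^{-a\varphi(t)})\,dt$, so that $\Lambda_w(\theta)=\int\chi(\Delta\theta\cdot\zeta)\,d\nu_w$. We have
$$a-a^2e^{|a|}\le\chi(a)\le a-ca^2\mathbf 1[a<0].$$
By **Lemma 2**(a) and (d), $\Lambda_w(\theta)\le\theta\cdot\nabla J-c\|\theta\|^2$ for all $\theta$, and $\Lambda_w(\theta)\ge\theta\cdot\nabla J-C\|\theta\|^2$ for $\|\theta\|\le1$. This proves everything except the Lipschitz property.

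For that, let $G$ be an independent standard Gaussian and write
$$\Lambda_w(\theta)=\sum_{i\ne j}\mathbb E\Big[p_{ij}(0)\,\chi\big(\Delta_{ij}(\theta\cdot(x_i^\circ-x_j^\circ)+\sqrt2\|\theta\|G)\big);\ \Delta_{ij}>0\Big].$$
The right side makes sense for all $\theta\in\mathbb R^d$ and is $C$-Lipschitz on $\|\theta\|\le C$. The ranker enters only through $p_{ij}(0)$ and the conditional law of $\bar s$. Both are Lipschitz in $(w\cdot x_j^\circ)_j$, the latter in total variation. By Cauchy–Schwarz, the right side is $C$-Lipschitz in $w$. Finally, projecting the maximizer for $w$ onto $v^\perp$ moves it by at most $C\|w-v\|$. ■

We now prove **Theorem 4**, using **Lemma 2** with $r=\sigma$.

*Proof:* By **Lemma 1**(b), for every $w$ at most $CdL^2$ queries lie in $S(w,\sigma L)$. Apply **Lemma 1**(a) to these queries in (3). The other queries carry a factor $e^{-L^2/4}$ and contribute $o(1)$. Hence, everywhere on the sphere and for all unit $u$,
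$$|\partial_u\hat J_\sigma|\le CL^{3/2},\qquad|\partial_u^2\hat J_\sigma|\le CL^2/\sigma.\tag{5}$$

(a) Take a maximal $(\sigma/L^3)$-separated subset of $\{\alpha I\ge1+\eta\}$. It has at most $\exp((1+o(1))(d-1)L)$ points. For such a point $w$, with maximizer $\theta$, Markov's inequality and **Lemma 2**(d) give
$$\Pr\Big(\theta\cdot\nabla\hat J_\sigma(w)\le\frac\eta{4\alpha}\Big)\le e^{m\sigma\eta/4\alpha}\big(1-\sigma I(w)+O(\sigma^{1.8})\big)^m\le e^{-(1+\eta/2)(d-1)L}.$$
So $\|\nabla\hat J_\sigma\|\ge c$ at all these points, except with probability $e^{-cdL}$. By (5), the gradient changes by $O(1/L)$ over distance $\sigma/L^3$. This proves (a).

(b) Fix $w_0$ with $\alpha I(w_0)\le1-\eta$. By **Lemma 4**, $\alpha I\le1-\eta/2$ on a cap of constant radius $R\le\eta/3$ around $w_0$. As candidates, take a maximal $\sigma L^2$-separated subset of this cap, so that $\ln N\ge(1-o(1))(d-1)L$.

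1) *The weight.* For a candidate $w$ with maximizer $\theta$, let $\psi_0=e^{-\Delta\varphi(t)\theta\cdot\zeta}$. Write $\mathrm{Ent}(\psi)=\langle\psi\ln\psi-\psi+1\rangle$. Optimality of $\theta$ gives $\langle\psi_0\Delta\varphi\,\zeta\rangle=0$, and therefore $\mathrm{Ent}(\psi_0)=I(w)$.

Let $\psi_1=\psi_0$ where $|t|\le A$ and $|\theta\cdot\zeta|\le A$, and let $\psi_1=1$ elsewhere. Set
$$\psi=\psi_1\cdot\big(1+\lambda\,\mathrm{sgn}(t)\mathbf 1[|t|\le1]\big).$$
The constants $A\ge1$ and $\lambda\le\frac12$ are chosen below. The first factor cancels the slope, and the second creates curvature. The integrand of $\mathrm{Ent}$ is nonnegative and $\psi_1$ is even in $t$, so $\mathrm{Ent}(\psi)\le I(w)+C\lambda^2$.

Expand $\Phi(t+a)-\Phi(t)$ as $a\varphi(t)-\frac12a^2t\varphi(t)$ plus a remainder whose absolute integral in $t$ is at most $C|a|^3$. Only the even part of $\psi$ contributes to the linear term, and only the odd part to the quadratic term. Since $e^{-|\theta\cdot\zeta|}\le\psi_1\le e^{|\theta\cdot\zeta|}$, **Lemma 2**(a) gives
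$$\langle\psi\Delta(\Phi(t+z\cdot\zeta)-\Phi(t))\rangle\le\delta_A\|z\|-c\lambda\|z\|^2+C\|z\|^3.\tag{6}$$
Here $\delta_A$ bounds $\|\langle(\psi_1-\psi_0)\Delta\varphi\,\zeta\rangle\|$ and tends to zero uniformly as $A\to\infty$. The constants $c,C$ in (6) and in the entropy bound do not depend on $A$ or $\lambda$.

First choose $\lambda$ so that $\alpha\,\mathrm{Ent}(\psi)\le1-2\eta/5$. Then choose a small radius $b\le1$, and then $A$ large. In this way (6) is at most $-4h$ on $\|z\|=b$, for a constant $h>0$.

2) *The cost.* Let $f_w=\psi/\mathbb E\psi$. The weight $\psi$ lies in $[e^{-A}/2,2e^A]$ and equals $1$ for $|t|>A$. By **Lemma 2**(b),
$$\ln\mathbb Ef_w^{1+\beta}=\sigma\langle\psi^{1+\beta}-1-(1+\beta)(\psi-1)\rangle+O(\sigma^{1.8})\le\sigma\beta\,(\mathrm{Ent}(\psi)+C_A\beta)+O(\sigma^{1.8}).$$
For a small fixed $\beta$, this gives $m\ln\mathbb Ef_w^{1+\beta}\le\beta(1-\eta/4)\ln N$. By (1), we also have $m\mathbb E(f_w-1)^2\le CdL$, and $m\mathbb E(f_w-1)(f_v-1)\le Cm\sigma/L^2\le d$ for distinct candidates. So the hypotheses of **Lemma 3** on the densities hold.

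3) *The trap.* Let $\|z\|=b$. Under $f_wP$, the difference $M_\sigma(w_z)-M_\sigma(w)$ has mean at most $-3h\sigma$, by (6) and **Lemma 2**(c). Its second moment is at most $C\sigma$, by (1) and (2). Its training average therefore exceeds $-2h\sigma$ with probability at most $e^{-cdL}$. An $L^{-3}$-net of $\{\|z\|=b\}$ has only $e^{Cd\ln L}$ points, so the union bound over this net is below $e^{-3\ell}$.

By **Lemma 3**, with probability at least $1-3e^{-\ell}$ under $P^m$, some candidate satisfies $\hat J_\sigma(w_z)\le\hat J_\sigma(w)-2h\sigma$ on its whole net. By (5), leaving the net changes the value by $O(\sigma L^{-3/2})$. Thus $\{w_z:\|z\|\le b\}$ is a trap. A union bound over an $(\eta/3)$-net of $\{\alpha I\le1-\eta\}$ completes the proof. ■

**Theorem 4** gives each ranker with nonzero slope its own critical smoothing level,
$$\sigma_c(w)=\frac{(d-1)\ln(m/d)}{m\,I(w)}.$$
As $\sigma$ decreases, the local maxima spread outward from the stationary points of the test measure until they fill the sphere.

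The existence of traps does not by itself show that a typical run fails. Our last result shows that it does fail once $\sigma$ is below the critical scale by a polylogarithmic factor.

**Theorem 5.** *Suppose that $n=2$ or $m\ge d^3$. Let $\sigma\le\rho/\ln^5m$ and $K=\rho/(\sigma\ln^4m)$, so that $K\ge\ln m$. Run the gradient flow $\dot w=\nabla\hat J_\sigma(w)$ from a ranker $w_0$ chosen independently of the training set. With probability $1-o(1)$, the flow stays within distance $\rho$ of $w_0$ until time $e^{K^2/4}$.*

*Proof:* Put $\delta=K\sigma=\rho/\ln^4m$ and $k=d/\ln^{3.5}m$. Write $w=v/\|v\|$, where $v(0)=w_0$ and $\dot v$ is $\|v\|$ times the Euclidean gradient of $\hat J_\sigma$ at $w$. Let $T$ be the smaller of $e^{K^2/4}$ and the first time at which $\|v-w_0\|=\delta$. It suffices to prove that $\|v-w_0\|=o(\delta)$ up to time $T$.

1) *One pair per query.* By **Lemma 1**(a), all $\|\xi_{ij}\|\le C\sqrt{dL}$. With probability $1-o(1)$, no query has two pairs with $|w_0\cdot\xi_{ij}|\le2C\delta\sqrt{dL}$. This is automatic for $n=2$. Otherwise the expected number of such queries is $O(m\delta^2dL)=o(1)$.

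Up to time $T$, all but at most one pair of each query therefore keep their order and satisfy $|v\cdot\xi_{ij}|\ge\delta$. Denote the exceptional differences by $\xi_1,\xi_2,\dots$, each oriented so that a positive score difference does not lower the measure. Up to an error of norm $C\sigma^{-1}\sqrt m\,e^{-0.4K^2}$, the velocity $\dot v$ is a nonnegative combination of those $\xi_i$ with $|v\cdot\xi_i|\le\delta$. Since $\sigma^{-1}\le Km^2$ and $K\ge\ln m$, integration gives
$$\|v(\tau)-w_0-h(\tau)\|\le\delta/m,\qquad h(\tau)=\sum_ia_i(\tau)\xi_i.$$
Each $a_i$ starts at zero, is nondecreasing, and grows only while $|v\cdot\xi_i|\le\delta$. The error changes each $v\cdot\xi_i$ by at most $\delta/2$.

Let $b_i=w_0\cdot\xi_i$. By Markov's inequality, with probability $1-o(1)$ at most $k/4$ indices have $|b_i|\le2\delta$. If $k<4$, there are none, so $h$ remains zero and we are done. Assume now that $k\ge4$.

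2) *Near orthogonality.* Let $\Xi$ and $\Xi'$ be any matrices with at most $k$ rows each, whose rows are differences taken from distinct training queries. With probability $1-o(1)$, all such matrices satisfy
$$\|\Xi^\top a\|^2\ge cd\|a\|^2\ \text{ for all }a,\qquad\|\Xi'\Xi^\top\|\le C\sqrt{dk\ln m}.\tag{7}$$
Indeed, fix unit vectors $a,a'$. Except with probability $e^{-cd}$, we have $c\sqrt d\le\|\Xi^\top a\|\le C\sqrt d$. The lower bound comes from the Gaussian noise and the upper bound from sub-Gaussianity. Given $\Xi$, the number $a'^\top\Xi'\Xi^\top a$ then has mean $O(\sqrt{dk})$ and sub-Gaussian fluctuations of scale $O(\sqrt d)$. The choices of rows and of net points number $m^{O(k)}=e^{o(d)}$, so a union bound gives (7).

3) *Few pairs ever act.* Relabel the pairs by the times $\tau_1\le\tau_2\le\dots$ at which they first satisfy $|v\cdot\xi_i|\le\delta$. Let $1\le j\le k$ and $\tau_j\le\tau\le\min(\tau_{j+1},T)$. Put $a=a(\tau)$ and $z_i=\xi_i\cdot h(\tau_i)$ for $i\le j$.

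We bound $z$ by the dyadic method of Rademacher and Menshov. We have
$$z_i=\sum_{l<i}\xi_i\cdot\big(h(\tau_{l+1})-h(\tau_l)\big),$$
and the $l$-th increment involves only $\xi_1,\dots,\xi_l$. Split $\{(l,i):l<i\le j\}$ into products of the left and right halves of dyadic intervals. The second bound in (7) applies to each product.

At one dyadic level, the right halves are disjoint. The increments of $a$ over the left halves are nonnegative vectors, so their squared norms sum to at most $\|a\|^2$. Summing over the $O(\ln m)$ levels gives
$$\|z\|\le C\ln m\,\sqrt{dk\ln m}\,\|a\|=o(d)\|a\|.$$

At time $\tau_i$ we obtain $|b_i|\le\frac32\delta+|z_i|$. Whenever $a_i$ grows, $h\cdot\xi_i\le\frac32\delta+|b_i|$. Integrating $\frac{d}{d\tau}\frac12\|h\|^2=\sum_i\dot a_i\,h\cdot\xi_i$ and using (7),
$$cd\|a\|^2\le\tfrac12\|h\|^2\le\|a\|\big(3\delta\sqrt j+\|z\|\big).$$
Hence $\|a\|\le C\delta\sqrt j/d$. It follows that $\|z\|=o(\delta\sqrt j)$ and $\|h\|\le C\delta\sqrt{j/d}=o(\delta)$.

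Every $i\le j$ with $|b_i|>2\delta$ has $|z_i|>\delta/2$, so there are at most $j/2$ such indices. The other indices number at most $k/4$. Thus $j\le k/2$, and $j$ never reaches $\lfloor k\rfloor$. The bound $\|h\|=o(\delta)$ therefore holds up to time $T$. ■

These results account for the warning in [1]. To be robust at a fixed level $\gamma$, SoftRank needs smoothing of order $(d/m)\ln(m/d)$, and it then follows the training measure to within the same order. By **Theorem 1**, no other objective that is equally robust can be more direct by more than a constant factor.
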